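# When a Solution of the Bellman Equation Is the Value Function: A Short Proof of the Kamihigashi–Le Van Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamihigashi and Le Van (2015) give two conditions that together are necessary and sufficient for a solution of the Bellman equation to be the value function. We derive their theorem from one identity along feasible paths, which settles necessity and sufficiency together. The setting is theirs: a deterministic stationary problem in discrete time, with an arbitrary state space, nonempty feasible sets, any discount factor $\beta\ge 0$, and returns and candidate solutions valued in $[-\infty,\infty)$. The proof is self-contained and uses only one of the two inequalities in the Bellman equation.

*Keywords:* Dynamic programming, Bellman equation, value function, transversality condition.

*JEL Classification:* C61

## 1 Introduction

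An infinite-horizon optimization problem is often solved by finding a function that satisfies its Bellman equation. Since the equation may have many solutions, one must then check that the function found is the value function. This check raises two questions:

A. When is a solution at least as large as the value function?

B. When is such a solution equal to the value function?

The classical answer to both is a condition at infinity: it suffices that the discounted value of the solution vanish along every feasible path (Stokey and Lucas, 1989, Theorem 4.3). Le Van and Morhaim (2002) and Kamihigashi (2014) use variants suited to unbounded returns, and Wiszniewska-Matyszkiel and Singh (2021) study the necessity of a terminal condition for such problems.

Kamihigashi and Le Van (2015, Theorem 1) obtain necessary and sufficient conditions without any topological or boundedness assumption. Theirs is the only proof of this theorem that we know of. It has eleven lemmas and invokes the result of Kamihigashi (2008) that the value function solves the Bellman equation. It establishes four implications separately: each of the two conditions yields an inequality between the solution and the value function, and the value function satisfies each condition.

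We replace these four arguments by two equivalences. Given a solution $v$ and a feasible path, add the discounted value of $v$ at date $T$ to the returns collected before $T$. This sum is nonincreasing in $T$, so it has a limit $W$. Let $U$ be the total return of the path, and let $R$ be the term at infinity that appears in both conditions. Then
$$R=W-U$$
unless $U$ and $W$ are both $-\infty$. The original proof compares the sum with constants and obtains one-sided bounds on $R$. The exact formula can be read in either direction. It shows that the first condition means $U\le W\le v(x_0)$. Where $v(x_0)$ is finite, the second means that some path makes both gaps in this chain small. Questions A and B are thereby answered in turn. The original auxiliary lemmas on finiteness, the appeal to Kamihigashi (2008), and the standing assumption that the value function never equals $+\infty$ are not needed.

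The idea of splitting a loss into these two gaps is not ours. It underlies the characterization of optimal strategies as "thrifty" and "equalizing" by Dubins and Savage (1965). Sudderth (1972) extends that characterization to $\epsilon$-optimal strategies, and Karatzas and Sudderth (2010) present it for dynamic programming. In deterministic problems, Brinkhuis (2015) derives the standard theorems on the Bellman equation from a monotonicity property along paths, and discusses the gap that appears when the condition at infinity fails. Our contribution is to apply this idea to an arbitrary candidate $v$, with infinite values allowed, so that the Kamihigashi–Le Van conditions can be read off directly. We retain two elementary steps of the original proof, and prove them again: the bound on the tail of a path (their Lemma 6.2) and the splicing of paths (their Lemma 6.10).

## 2 The General Principle

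Let $X$ be a set, let $\Gamma(x)$ be a nonempty subset of $X$ for each $x\in X$, and let $D=\{(x,y):x\in X,\ y\in\Gamma(x)\}$. Fix $u:D\to[-\infty,\infty)$ and $\beta\ge0$. Let $\mathrm L$ be either $\liminf$ or $\limsup$, and let $\mathrm L^\star$ be the other. The usual conventions $0^0=1$ and $0\cdot(\pm\infty)=0$ cover the case $\beta=0$.

A path $\{x_t\}_{t=0}^\infty$ is *feasible* if $x_{t+1}\in\Gamma(x_t)$ for all $t$. We write $\Pi(x_0)$ for the set of feasible paths starting at $x_0$; it is nonempty. The partial sums and the total return of a feasible path are
$$S_T=\sum_{t=0}^{T-1}\beta^t u(x_t,x_{t+1}),\qquad U=\mathop{\mathrm L}_{T\uparrow\infty}S_T, \tag{1}$$
with $S_0=0$. Let $\Pi^0$ be the set of feasible paths with $U>-\infty$. The value function is
$$v^*(x_0)=\sup_{\{x_t\}\in\Pi(x_0)}U. \tag{2}$$

Let $V$ denote the set of all functions $v:X\to[-\infty,\infty)$. For $v\in V$, put
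$$(Bv)(x)=\sup_{y\in\Gamma(x)}\{u(x,y)+\beta v(y)\}. \tag{3}$$
The Bellman equation is $Bv=v$. Given $v\in V$, we attach to each feasible path the term at infinity
$$R=\mathop{\mathrm L^\star}_{T\uparrow\infty}\beta^Tv(x_T). \tag{4}$$
The dependence of $S_T$, $U$ and $R$ on the path is left implicit.

**Theorem 1.** *Let $v\in V$ solve the Bellman equation or, more generally, satisfy $Bv\le v$. In order that $v=v^*$, it is necessary and sufficient that both of the following hold.*

*(a) Every path in $\Pi^0$ has $R\ge0$.*

*(b) For each $x_0\in X$ and each $\epsilon>0$, some path in $\Pi(x_0)$ satisfies*
$$v(x_0)\le S_T+\beta^Tv(x_T)+\epsilon\quad\text{for all }T\ge1, \tag{5}$$
$$R\le\epsilon. \tag{6}$$

*Proof.* See Appendix A. □

With $Bv=v$ and the additional assumption $v^*\in V$, this is Theorem 1 of Kamihigashi and Le Van (2015).

We say that (b) *holds at* $x_0$ if its requirement is met at that state for every $\epsilon>0$. The two equivalences behind the theorem are as follows.

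**Proposition 1.** *Let $v\in V$ satisfy $Bv\le v$.*

*(i) Condition (a) is equivalent to $v^*\le v$.*

*(ii) Suppose that (a) holds and $v(x_0)>-\infty$. Then (b) holds at $x_0$ if and only if $v(x_0)=v^*(x_0)$.*

*Proof.* See Appendix A.1. □

For solutions of the Bellman equation, Kamihigashi and Le Van (2015, Proposition 1) show that (a) implies $v^*\le v$ and that (b) implies $v\le v^*$. By part (i), the first implication can be reversed. The second cannot, as Subsection 4.1 shows.

## 3 A Sufficient Condition

The same identity shortens the derivation of sufficient conditions. We give one instance, which is not used in the proof of Theorem 1.

**Corollary 1.** *Let $v\in V$ satisfy $Bv\le v$. Suppose that* (i) *$R=0$ on $\Pi^0$, and that* (ii) *whenever $v(x_0)>-\infty$ and $\epsilon>0$, some path in $\Pi(x_0)$ satisfies (5) and $R<\infty$. Then $v=v^*$.*

*Proof.* Hypothesis (i) gives (a), so $v^*\le v$. This settles the states where $v=-\infty$. In the notation of Appendix A, a path as in (ii) has $W$ finite and $R<\infty$. By Lemma A.1 it belongs to $\Pi^0$, so $R=0$. Thus (b) holds at every state where $v$ is finite, and Proposition 1(ii) applies. □

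A path along which $v(x_t)=u(x_t,x_{t+1})+\beta v(x_{t+1})$ for all $t$ satisfies (5). Hence Corollary 1 contains Proposition 4 of Kamihigashi and Le Van (2015).

## 4 An Example without Discounting

Let $\beta=1$ and $X=\{0,1,2\}$, with $\Gamma(0)=\{0\}$, $\Gamma(1)=\{0,1\}$ and $\Gamma(2)=\{1\}$. Let
$$u(0,0)=u(1,1)=0,\qquad u(1,0)=1,\qquad u(2,1)=-\infty.$$
For either choice of $\mathrm L$, we have $v^*(0)=0$, $v^*(1)=1$ and $v^*(2)=-\infty$.

### 4.1 Condition (b) Is Stronger than $v\le v^*$

Let $v(0)=-1$, $v(1)=1$ and $v(2)=-\infty$. Then $Bv=v$ and $v\le v^*$. Take $x_0=1$ and $\epsilon=1/2$. The path that stays at $1$ has $R=1$, which violates (6). Every other path eventually has $S_T+v(x_T)=0$, which violates (5). So (b) fails at $1$ although $v(1)=v^*(1)$. In particular, (a) cannot be dropped from Proposition 1(ii).

### 4.2 States of Value $-\infty$ Need a Separate Step

Now let $v=v^*$ and $x_0=2$. Every path from $x_0$ has $U=W=-\infty$. However, the path $2,1,1,\dots$ has $R=1$, while the path $2,1,0,0,\dots$ has $R=0$. Thus $U$ and $W$ do not determine $R$ in the case excluded from the identity, and an arbitrary path need not satisfy (6). This is the reason for the splicing step in Appendix A.3.

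## Appendix A Proof of Theorem 1

Let $v\in V$ satisfy $Bv\le v$. Along a feasible path, put $W_T=S_T+\beta^Tv(x_T)$. Then
$$W_{T+1}=S_T+\beta^T\,[u(x_T,x_{T+1})+\beta v(x_{T+1})]\le W_T.$$
Hence $W_T$ decreases to a limit $W$, possibly $-\infty$, and
$$W\le W_0=v(x_0)<\infty. \tag{7}$$

**Lemma A.1.** *Along any feasible path, $R=W-U$ unless $U=W=-\infty$.*

*Proof.* If one $S_T$ is $-\infty$, so are all later ones, and $U=W=-\infty$. Outside the excluded case, therefore, every $S_T$ is finite and
$$\beta^Tv(x_T)=W_T+(-S_T).$$
Apply $\mathrm L^\star$. The first summand converges to $W$, and $\mathrm L^\star$ of the second is $-U$. These two limits may be added, since $W<\infty$ and the case $U=W=-\infty$ is excluded. □

### A.1 Proof of Proposition 1

(i) By Lemma A.1, condition (a) says that $U\le W$ on $\Pi^0$. Off $\Pi^0$ this inequality is trivial. So by (7), condition (a) is equivalent to
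$$U\le W\le v(x_0)\quad\text{along every feasible path.} \tag{8}$$
Taking the supremum over $\Pi(x_0)$ in (8) gives $v^*\le v$. Conversely, let $v^*\le v$ and take a path in $\Pi^0$. Its tail $\{x_{T+t}\}_{t=0}^\infty$ is feasible from $x_T$, so the tail's total return $U'$ is at most $v^*(x_T)\le v(x_T)$. Hence $U=S_T+\beta^TU'\le W_T$, and letting $T\uparrow\infty$ gives (8).

(ii) Since $W_T$ decreases to $W$, (5) says that $v(x_0)\le W+\epsilon$. This makes $W$ finite, so by Lemma A.1, (5) and (6) together are equivalent to
$$v(x_0)\le W+\epsilon\quad\text{and}\quad W\le U+\epsilon. \tag{9}$$
Now (9) implies $v(x_0)\le U+2\epsilon$. Conversely, by (8), the inequality $v(x_0)\le U+\epsilon$ implies (9). Thus (b) holds at $x_0$ if and only if $v(x_0)\le v^*(x_0)$. By (i), this means $v(x_0)=v^*(x_0)$. □

### A.2 Sufficiency

Assume (a) and (b). By Proposition 1(ii), $v=v^*$ wherever $v$ is finite. At any other state, Proposition 1(i) gives $v^*\le v=-\infty$. □

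### A.3 Necessity

Assume $v=v^*$. Proposition 1 gives (a), and gives (b) at every state where $v$ is finite.

Let $v(x_0)=-\infty$ and $\epsilon>0$. Every path from $x_0$ satisfies (5), so only (6) is at issue. Take any path in $\Pi(x_0)$. If $v(x_t)=-\infty$ for all $t$, then $R\le0$ and we are done. Otherwise $v(x_\tau)$ is finite for some $\tau$. Choose $\delta>0$ with $\beta^\tau\delta\le\epsilon$. Since (b) holds at $x_\tau$, some path from $x_\tau$ has $R\le\delta$. Follow the first path up to date $\tau$ and this one afterwards. The resulting path is in $\Pi(x_0)$ and has $R\le\beta^\tau\delta\le\epsilon$. □

## References

Brinkhuis, J., 2015, A simple approach to discrete-time infinite horizon problems, Econometric Institute Report EI2015-41, Erasmus University Rotterdam.

Dubins, L.E., Savage, L.J., 1965, How to Gamble If You Must: Inequalities for Stochastic Processes, McGraw-Hill, New York.

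Kamihigashi, T., 2008, On the principle of optimality for nonstationary deterministic dynamic programming, International Journal of Economic Theory 4, 519–525.

Kamihigashi, T., 2014, Elementary results on solutions to the Bellman equation of dynamic programming: existence, uniqueness, and convergence, Economic Theory 56, 251–273.

Kamihigashi, T., Le Van, C., 2015, Necessary and sufficient conditions for a solution of the Bellman equation to be the value function: a general principle, CES Working Paper 2015.07, Université Paris 1.

Karatzas, I., Sudderth, W.D., 2010, Two characterizations of optimality in dynamic programming, Applied Mathematics and Optimization 61, 421–434.

Le Van, C., Morhaim, L., 2002, Optimal growth models with bounded or unbounded returns: a unifying approach, Journal of Economic Theory 105, 158–187.

Stokey, N., Lucas, R.E., Jr., 1989, Recursive Methods in Economic Dynamics, Harvard University Press, Cambridge, MA.

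Sudderth, W.D., 1972, On the Dubins and Savage characterization of optimal strategies, Annals of Mathematical Statistics 43, 498–507.

Wiszniewska-Matyszkiel, A., Singh, R., 2021, Necessity of the terminal condition in the infinite horizon dynamic optimization problems with unbounded payoff, Automatica 123, 109332.
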